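# Point convergence and off-path cycles of best-response dynamics in perfect-information games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a finite generic game of perfect information, the continuous-time best-response dynamic is known to approach a Nash equilibrium component. We determine the game trees in which it typically approaches a single equilibrium. Call a decision node *critical* if two players other than its mover move after it, and one of the two also moves before it. If there is no critical node, as in every two-player game, then for generic payoffs and almost every initial state the trajectory is unique and converges to a pure Nash equilibrium. If there is a critical node, then for an open set of payoffs and an open set of initial states the trajectory is unique and approaches a nonconstant periodic orbit of Nash equilibria. Three players and four decision nodes suffice. By contrast, discrete-time fictitious play converges to a pure Nash equilibrium from almost every initial state in every finite generic game of perfect information.

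JEL classification: C73, D83.

Keywords: Best-response dynamics, games of perfect information, Nash equilibrium components, pointwise convergence, periodic orbits, fictitious play.

## 1 Introduction

The Nash equilibria of a generic extensive-form game come in components. Equilibria in the same component agree on the path of play, and differ in what would follow a deviation. A learning process may therefore settle on an outcome without ever settling on the threats that support it.

For generic games of perfect information, Cressman and Schlag (1998) show that every interior trajectory of the replicator dynamic converges to one Nash equilibrium. Xu (2013, 2016) proves that every trajectory of the best-response dynamic of Gilboa and Matsui (1991) and Hofbauer (1995) converges to a Nash equilibrium component. Xu also gives an example in which the trajectory does not converge to a point (2013, Section 3.2, Comment 1). There, the initial state makes one player exactly indifferent, and her tie is then broken in a changing way. Such initial states have measure zero.

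In the present paper we ask whether this exception is a knife-edge. Does the dynamic converge to a single equilibrium from almost every initial state? One may expect so, since a generic game has no payoff ties and a typical initial state adds none. The answer turns out to depend on the order of moves. We call a decision node *critical* if two players other than its mover move after it, and one of the two also moves before it.

**Main Result 1:** *In a finite generic game of perfect information with no critical node, and in particular in any such game with two players, the best-response trajectory from almost every initial state is unique, changes direction finitely many times, and converges to a pure Nash equilibrium.*

In all other trees, the dynamic can create a tie by itself. The player who moves before and after the critical node enters that part of the tree in ever smaller bursts. These bursts steer her record there to exactly the mixture that makes the mover at the critical node indifferent. That mover then never stops changing her mind.

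**Main Result 2:** *On every finite tree with a critical node, there are an open set of generic payoffs and an open set of initial states for which the best-response trajectory is unique and approaches a nonconstant periodic orbit of Nash equilibria.*

The two results characterize the trees in which point convergence is typical for all generic payoffs. They show that, even if a null set of initial states is discarded, "component" cannot be replaced by "equilibrium" in Xu's theorem. We also construct games in which, from a set of initial states of positive measure, the limit set has arbitrarily large dimension.

Continuous time is usually the better-behaved model of fictitious play. Here it is the other way round.

**Main Result 3:** *In every finite generic game of perfect information, discrete-time fictitious play converges to a pure Nash equilibrium from almost every initial state.*

This complements Theorem 8.2.9 of Cressman (2003), which gives convergence of discrete-time fictitious play to the set of Nash equilibria.

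Main Result 1 is a counterpart of a theorem of Swenson, Murray and Kar (2018), who obtain uniqueness and convergence to a pure equilibrium from almost every initial state in almost every potential game. Off-path drift, and the cycles it may cause, have been studied by Nöldeke and Samuelson (1993), Binmore and Samuelson (1999) and Ponti (2000). In those models the drift comes from mutations or perturbations, and our dynamic has neither. Moon (2026) shows that discrete-time fictitious play need not converge to a point in zero-sum games with a continuum of equilibria, and Liang, Mohammadi and Zhang (2026) give a periodic orbit within an equilibrium set by selecting among tied best replies. Those matrix games are nongeneric. Our cycles persist under changes of both the payoffs and the initial state.

For the technical part, we use induction from the terminal nodes, as do Cressman and Schlag (1998) and Xu (2013), together with a dimension count in the spirit of Swenson, Murray and Kar (2018). For the cycles, we reduce the dynamic to a planar system whose return map is asymptotically the identity. This feature recalls the Hamiltonian form of best-response dynamics in zero-sum games; see Ostrovski and van Strien (2011).

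## 2 The Model

We consider a finite game $\Gamma$ of perfect information. Every decision node has at least two moves. Chance nodes are allowed, and every chance move has positive probability. The *tree* of $\Gamma$ consists of everything but the payoffs. The game is *generic* if any two pure strategy profiles with different distributions over plays give different payoffs to every player. On a given tree, generic payoffs form an open and dense set. We write $\Gamma_n$ for the subgame rooted at $n$.

A *strategy* is a quasi-strategy in the sense of Xu (2013): it specifies a move at each node of the player that her own earlier moves do not exclude. Let $B^i$ be the set of pure strategies of player $i$, and let $X=\prod_i X^i$ with $X^i=\Delta(B^i)$ be the state space. "Almost every" refers to Lebesgue measure on $X$. A state is *interior* if all its coordinates are positive. The payoff functions $u^i$ are extended multilinearly.

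Let $BR^i(x)$ be the set of pure best replies of $i$ at $x$. It has a closed graph. A *trajectory* is a locally absolutely continuous solution of

$$\dot x^i\in \operatorname{co}BR^i(x)-x^i\qquad\text{for all } i. \tag{2.1}$$

Trajectories exist from every initial state (Aubin and Cellina, 1984), and they include those of Xu (2013), who uses pure selections.

It is convenient to put $s=e^t$ and to work with the *weights* $y(s)=s\,x_t$. Then (2.1) becomes

$$\frac{dy^i}{ds}\in\operatorname{co}BR^i(y/s). \tag{2.2}$$

Every weight is nondecreasing, and the weights of each player sum to $s$. In particular, an interior trajectory stays interior. Since (2.1) is autonomous, we may equally start (2.2) at any $s\ge1$.

A strategy of $i$ *allows* a node $n$ if it makes all the moves of $i$ on the path to $n$. At an interior state, the *local probability* of a move of $i$ at $n$ is the weight of her strategies that make this move, divided by the weight of those that allow $n$. Payoffs depend only on local probabilities (Kuhn, 1953).

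Define the *value* of each node to $i$ by backward recursion, maximizing at her own nodes and averaging at all others. A move of $i$ is *optimal* if it leads to a successor of maximal value to her. At an interior state, every node that a strategy allows is reached with positive probability when that strategy is played. Hence:

**(BR)** At an interior state, a strategy is a best reply if and only if all the moves it specifies are optimal.

A player *moves before* $q$ if she owns a predecessor of $q$, and *moves after* $q$ if she owns a successor of $q$, immediate or not. For a decision node $q$, let $P(q)$ be the set of players, other than the mover at $q$, who move after $q$.

**Definition 2.1.** *A decision node $q$ is* critical *if $|P(q)|\ge2$ and some member of $P(q)$ moves before $q$.*

## 3 Convergence to a Single Equilibrium

**Theorem 3.1.** *Let $\Gamma$ be generic and have no critical node. For almost every initial state, the trajectory is unique, the best-reply profile is unique except at finitely many times, and the trajectory converges to a pure Nash equilibrium.*

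**Remark:** A critical node requires three players and four decision nodes. The theorem thus covers all generic two-player games. Xu's example mentioned in the Introduction has two players, so the words "almost every" cannot be dropped.

We show that a tie can last for an interval of time only after the trajectory has hit a certain set of codimension two. We then show that almost no trajectory hits this set.

### 3.1 Notations and preliminary results

Let $q$ be a node of player $k$. A strategy that allows $q$ induces a strategy of $\Gamma_q$, its *continuation*. Let $y^i_q(c)$ be the total weight of the strategies of $i$ that allow $q$ and have continuation $c$. Write $|y^i_q|=\sum_c y^i_q(c)$.

For two continuations $c,c'$ of $k$ that make different moves at $q$, define

$$D_{q,c,c'}(y)=\sum_{(c^i)_{i\in P(q)}}\Big[u^k_q\big(c,(c^i)\big)-u^k_q\big(c',(c^i)\big)\Big]\prod_{i\in P(q)}y^i_q(c^i), \tag{3.1}$$

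where $u_q^k$ is the payoff in $\Gamma_q$. By genericity, *every coefficient in (3.1) is nonzero*.

At an interior state, $D_{q,c,c'}$ is a positive multiple of the gain of $k$ from playing $c$ instead of $c'$ in $\Gamma_q$. We say that there is a *tie at $q$* if some $D_{q,c,c'}$ vanishes. On a time interval without a tie at $q$, the optimal move at $q$ is unique and constant.

We shall repeatedly use the following consequence of (BR).

**(C)** Suppose that on a time interval every decision node after $q$ has a unique and constant optimal move. For $i\in P(q)$, let $c^i$ be the continuation that makes these moves. Then $y^i_q(c^i)$ is the only coordinate of $y^i_q$ that can change on this interval.

For the rest of this section, assume that there is no critical node. Each decision node $q$ is then of one of two kinds. It is *free* if no member of $P(q)$ moves before $q$. It is *gated by $j$* if $P(q)=\{j\}$ and $j$ moves before $q$.

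Let $Z_0$ be the set of states with a tie at some node. Let $Z\subseteq Z_0$ be the set of states $x$ for which there is a node $q$, gated by some $j$, such that

1. there is a tie at $q$; and
2. $u^j(f,x^{-j})=u^j(f',x^{-j})$ for some $f\in B^j$ that allows $q$ and some $f'\in B^j$ that does not.

**Lemma 3.2.** *The set $Z_0$ has measure zero. The set $Z$ is closed and semialgebraic, and $\dim Z\le\dim X-2$.*

*Proof.* The polynomial (3.1) is nonzero at any pure profile in which all players allow $q$. This gives the first claim.

If $q$ is gated by $j$, each equation in Condition 1 is a nontrivial equation in $x^j$ alone. Each equation in Condition 2 involves $x^{-j}$ alone. It is nontrivial by genericity, since $f$ and $f'$ generate different outcomes against a pure profile that allows $q$. Thus $Z$ is a finite union of products of two sets, each of positive codimension. □

### 3.2 Proof of Theorem 3.1

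Fix a trajectory from an interior state $x_0\notin Z_0$. Let $\tau\in(1,\infty]$ be the first time $s$ at which it is in $Z$.

**Lemma 3.3.** *Ties occur at only finitely many times in $[1,\tau)$.*

*Proof.* We use induction from the terminal nodes. Suppose that each decision node after $q$ has finitely many ties. Apart from finitely many points, $[1,\tau)$ is then a finite union of intervals on which (C) applies. Fix one such interval $I$ and one function $D=D_{q,c,c'}$. It suffices to show that $D$ has finitely many zeros in $I$.

If $q$ is free, then $|y^i_q(s)|=s$ for all $i\in P(q)$. By (C), $D(y(s))$ is a polynomial in $s$ on $I$, and its leading coefficient is one of the coefficients in (3.1). Hence it has finitely many zeros.

If $q$ is gated by $j$, then by (C) $D$ is a nonconstant affine function of $|y_q^j|$ on $I$. Suppose that it vanishes at two times $s'<s''$ in $I$. Then the nondecreasing function $|y^j_q|$ has a constant value $N$ on $[s',s'']$.

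Let $\hat s\ge1$ be the first time at which $|y^j_q|=N$. The whole vector $y^j_q$ is constant on $[\hat s,s'']$, so $D=0$ at $\hat s$. As $x_0\notin Z_0$, we have $\hat s>1$. Since $|y^j_q|<N$ before $\hat s$, there are times arbitrarily close to $\hat s$ at which a best reply of $j$ allows $q$. Since $|y^j_q|$ is constant just after $\hat s$, there are also times arbitrarily close to $\hat s$ at which a best reply of $j$ does not allow $q$. By the closed graph property, $j$ has best replies of both kinds at $\hat s$. The state at time $\hat s<\tau$ is therefore in $Z$, a contradiction. □

By Lemma 3.3 and (BR), there are times $1=s_0<s_1<\dots<s_m=\tau$ and pure profiles $g_1,\dots,g_m$, with $g_r\ne g_{r+1}$, such that $g_r$ is the unique best-reply profile at all but finitely many times in $(s_{r-1},s_r)$.

**Lemma 3.4.** *The interior states $x_0\notin Z_0$ from which some trajectory has $\tau<\infty$ form a null set.*

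*Proof.* There are countably many sequences $(g_1,\dots,g_m)$, so we fix one. Given $x_0\in X$ and $1=s_0<s_1<\dots<s_m$, let $y(s)$ be the path that starts at $y(1)=x_0$ and has velocity $g_r$ on $(s_{r-1},s_r)$. Let $E$ be the set of those $(x_0,s_1,\dots,s_m)$ for which

1. $y(s_m)/s_m\in Z$; and
2. for each $r<m$, both $g_r$ and $g_{r+1}$ are best-reply profiles at time $s_r$, and $g_{r+1}$ is the unique one at some time in $(s_r,s_{r+1})$.

The set $E$ is semialgebraic. We claim that the map from $E$ to $Z\times\mathbb R$ given by $(y(s_m)/s_m,\,s_m)$ has finite fibers.

Suppose that $s_{r+1}$ and $y(s_{r+1})$ are known, and take a player $i$ with $g^i_r\neq g^i_{r+1}$. Along the known line $y(s_{r+1})-(s_{r+1}-s)g_{r+1}$, her payoff difference between $g_r^i$ and $g^i_{r+1}$ is a polynomial in $s$. By Condition 2, this polynomial is not identically zero and vanishes at $s_r$. There are thus finitely many possibilities for $s_r$, each of which determines $y(s_r)$. Working back to $r=1$, and then along $g_1$ to $s=1$, proves the claim.

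A semialgebraic map with finite fibers does not lower dimension, and a projection does not raise it (van den Dries, 1998, Chapter 4). Hence the projection of $E$ on $X$ has dimension at most $\dim Z+1<\dim X$. □

*Proof of Theorem 3.1.* Let $x_0$ be interior and outside both $Z_0$ and the null set of Lemma 3.4. Every trajectory from $x_0$ has $\tau=\infty$. It eventually moves straight towards a pure profile $g_m$, and so converges to it. By the closed graph property, $g_m$ is a Nash equilibrium.

For uniqueness, suppose that two trajectories from $x_0$ agree up to time $\hat s$. Neither has a tie on some interval $(\hat s,\hat s+\eta)$. We show by induction from the terminal nodes that, after shrinking $\eta$, they have the same optimal move at every node $q$ on this interval.

If there is no tie at $q$ at time $\hat s$, this follows from continuity. If there is one, then by (C) and the induction hypothesis it suffices to check that the totals $|y^i_q|$, $i\in P(q)$, agree on the two trajectories. If $q$ is free, they equal $s$. If $q$ is gated by $j$, then, because the state is not in $Z$, either all best replies of $j$ at $\hat s$ allow $q$ or none does. The same is true near $\hat s$, so $|y^j_q|$ grows at the same rate on both trajectories.

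By (BR), the two trajectories agree beyond $\hat s$. Hence they agree at all times. □

## 4 Cycles within an Equilibrium Component

We begin with an example of the smallest possible size. Player 1 chooses *out* or *in*. After *in*, player 2 chooses $a$ or $b$. After $a$, player 1 chooses *take* or *share*. After $b$, player 3 chooses *left* or *right*. The node of player 2 is critical.

| Play | $u^1$ | $u^2$ | $u^3$ |
|---|---|---|---|
| out | 2 | 4 | 2 |
| in, $a$, take | 4 | 0 | 0 |
| in, $a$, share | 3 | 2 | 1 |
| in, $b$, left | 0 | 1 | 4 |
| in, $b$, right | 1 | 3 | 3 |

Table 1: A game with a critical node

At an interior state, *share* and *right* are never optimal, so their weights $m_1$ and $m_3$ are constant. Let $p$ be the probability of $a$, and let $R$ be the weight of *take*. Player 2 expects $2m_1/(m_1+R)$ from $a$ and $1+2m_3/s$ from $b$. Therefore

$$\text{player 1 prefers to enter iff }\ p>\frac{2s-m_3}{4s-m_3},\qquad \text{player 2 prefers } a \text{ iff }\ R<m_1\frac{s-2m_3}{s+2m_3}. \tag{4.1}$$

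Suppose that $s$ is large and that $R$ is slightly below $m_1$. While player 2 plays $a$, the probability $p$ rises until player 1 is tempted. A short burst of entry raises $R$, which turns player 2 to $b$ and ends the entry. But $b$ slowly loses its appeal as the mistakes of player 3 fade, and in time player 2 returns to $a$.

Lemma A.1 applies directly to (4.1). It shows that, from suitable initial states, this goes on forever and the swings do not die out. The weight $R$ tends to $m_1$, so player 1's record tends to the even mixture that makes player 2 indifferent. The probability $p$ approaches a cycle between $(1-v)/2$ and $1/2$, with period $\ln\frac{1+v}{1-v}$. The number $v\in(0,1)$ depends on the initial state.

The same mechanism is available at every critical node.

**Theorem 4.1.** *Suppose that the tree has a critical node. There are a nonempty open set $\mathcal U$ of generic payoffs and a nonempty open set $\mathcal O$ of interior states with the following property. For all payoffs in $\mathcal U$ and all $x_0\in\mathcal O$, the trajectory $(x_t)$ is unique, and there is a nonconstant periodic trajectory $(\hat x_t)$ of Nash equilibria such that $x_t-\hat x_t\to0$.*

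*Moreover, for fixed payoffs in $\mathcal U$, the states in $\mathcal O$ that lead to any given period form a null set.*

The proof is in the Appendix. Together with Theorem 3.1, it gives the characterization.

**Corollary 4.2.** *A tree has no critical node if and only if, for all generic payoffs, every trajectory from almost every initial state converges to a single Nash equilibrium.*

Limit sets can be much larger than a cycle. Let $T_d$ be the tree whose root, owned by chance or by a fourth player, leads to $d\ge2$ copies of the tree in Table 1. Let $p_r$ be the local probability of $a$ in the $r$-th copy.

**Theorem 4.3.** *On $T_d$, there are a nonempty open set of generic payoffs and a nonempty open set of initial states with the following property. For each of these payoffs and almost every one of these states, the limit set of $(p_1,\dots,p_d)$ along any trajectory is a $d$-dimensional box.*

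*Proof.* Take $\mathcal U$ and $\mathcal O$ from Theorem 4.1 for the tree in Table 1. Consider generic payoffs for which those of players 1–3 in each copy lie in $\mathcal U$, and interior states whose marginal on each copy lies in $\mathcal O$.

Every copy is reached with positive probability. A best reply of player 1, 2 or 3 is therefore a list of best replies in the copies, and each marginal follows (2.1) in its own copy. By Theorem 4.1 and Step III of its proof, $p_r$ is asymptotic to a continuous nonconstant periodic function, whose period $L_r$ depends only on the $r$-th initial marginal.

The map from states to their $d$ marginals is linear and onto. By the last claim of Theorem 4.1 and Fubini's theorem, $1/L_1,\dots,1/L_d$ are rationally independent for almost every initial state. By Kronecker's theorem, $(t/L_1,\dots,t/L_d)$ modulo 1 then accumulates at every point of the torus as $t\to\infty$. The limit set of $(p_1,\dots,p_d)$ is thus the product of the ranges of the $d$ periodic functions. □

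## 5 Discrete-Time Fictitious Play

A discrete-time fictitious play is a sequence with $x_1\in X$ and $x_{t+1}=(tx_t+g_t)/(t+1)$, where $g_t$ is a profile of pure best replies at $x_t$. Its weights $y_t=tx_t$ grow in whole units. This rules out ever smaller bursts of entry, and critical nodes become harmless.

**Theorem 5.1.** *Let $\Gamma$ be generic. For almost every $x_1$, along every discrete-time fictitious play the profile $g_t$ is eventually constant, and $x_t$ converges to a pure Nash equilibrium.*

*Proof.* Take a function $D=D_{q,c,c'}$, a set $Q\subseteq P(q)$ of players who move before $q$, an integer vector $K^i$ for each $i\in Q$, and a continuation $c^i$ for each $i\in P(q)\setminus Q$. In (3.1), replace $y^i_q$ by $(x_1)^i_q+K^i$ for $i\in Q$, and by the unit vector of $c^i$ for the other players.

The result is a polynomial in $x_1$, and it is not identically zero. Indeed, each $i\in Q$ has a strategy that does not allow $q$, so $(x_1)^i_q$ ranges over a set with nonempty interior, and the coefficients of top degree are coefficients of (3.1). There are countably many such polynomials. Let $x_1$ be an interior state at which none of them vanishes.

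We show by induction from the terminal nodes that the optimal move at each node $q$ is eventually unique and constant. Suppose that this holds at all decision nodes after $q$, so that (C) applies from some period on. Let $i\in P(q)$. If $|y^i_q|$ is bounded, then $i$ moves before $q$, and $y^i_q$ is eventually equal to $(x_1)^i_q$ plus a fixed integer vector. Otherwise, $y_q^i/|y_q^i|$ converges to the unit vector of $c^i$.

Hence each ratio $D(y_t)/\prod_{i\in P(q)}|y^i_q|$ converges to a positive multiple of one of the polynomials above, evaluated at $x_1$. Its sign is therefore eventually constant and nonzero, which completes the induction. By (BR), $g_t$ is eventually constant. The state converges to this profile, which is a Nash equilibrium by the closed graph property. □

## 6 Further Comments

1. The cycles are consistent with Xu's theorem. The outcome converges, and the total weight of entry is finite. What fails to converge is the behavior that a deviator would face.

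2. The set $\mathcal O$ that we construct is small and lies near the boundary of $X$. We make no claim about the size of the full set of initial states that lead to cycles.

3. The oscillations in Theorem 4.3 do not interact. We leave open whether interacting critical nodes can produce chaotic behavior within an equilibrium component.

## A Appendix

### A.1 A planar system

Let $\theta$ and $\rho$ be real-analytic near $0$, with

$$\theta_0:=\theta(0)\in(0,1),\qquad \beta:=-\rho'(0)>0 .$$

Let $H(\xi)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $\xi<0$, $\xi=0$ or $\xi>0$. We study

$$\frac{dA}{ds}\in H(-V),\qquad \frac{dR}{ds}\in H(W),\qquad\text{where } W=A-s\,\theta(1/s),\quad V=R-\rho(1/s). \tag{A.1}$$

In the example of Section 4, $A=sp$ is the weight of $a$.

For $v\in(0,1)$, put

$$\lambda(v)=\frac{1-\theta_0+\theta_0v}{(1-\theta_0)(1-v)} .$$

This function is strictly increasing, and $\lambda(v)>1/(1-v)$. Let $\pi_v(t)$ be the periodic function that starts at $\theta_0$, follows $\dot\pi=-\pi$ down to $\theta_0(1-v)$, and then follows $\dot\pi=1-\pi$ back up to $\theta_0$. Its period is $\ln\lambda(v)$.

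**Lemma A.1.** *There is $\bar s$ such that the following holds for all $s_0\ge\bar s$ and $v\in[1/3,2/3]$. The solution of (A.1) with $W(s_0)=0$ and $V(s_0)=\beta v/s_0$ is unique, and there are $v_\infty\in(0,1)$ and $t^*\in\mathbb R$ such that, as $s\to\infty$,*

$$R(s)\to\rho(0),\qquad A(s)/s-\pi_{v_\infty}(\ln s-t^*)\to0 .$$

*For fixed $s_0$, $v_\infty$ is a nonconstant analytic function of $v$. If $\theta$ and $\rho$ depend analytically on a parameter, then $\bar s$ can be chosen locally uniformly in it.*

*Proof.* Let

$$\varphi(s)=\frac{d}{ds}\big[s\,\theta(1/s)\big]=\theta_0+O(s^{-2}),\qquad \psi(s)=\frac{d}{ds}\rho(1/s)=\beta s^{-2}+O(s^{-3}).$$

Both are analytic in $1/s$, and both lie in $(0,1)$ for large $s$. The solution passes through the following phases in turn.

| Phase | Time | Region | $dW/ds$ | $dV/ds$ | Ends when |
|---|---|---|---|---|---|
| 1 | $(s_0,s_1)$ | $W<0<V$ | $-\varphi$ | $-\psi$ | $V=0$ |
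| 2 | $(s_1,s_2)$ | $W,V<0$ | $1-\varphi$ | $-\psi$ | $W=0$ |
| 3 | $(s_2,s_3)$ | $V<0<W$ | $1-\varphi$ | $1-\psi$ | $V=0$ |
| 4 | $(s_3,s_4)$ | $W,V>0$ | $-\varphi$ | $1-\psi$ | $W=0$ |

In each phase, one coordinate moves strictly towards zero and the other moves strictly away from it. The origin is thus never reached, each half-axis is crossed transversally, and the solution is unique. We now show that each phase does end, and compute the return map.

Put $\epsilon=1/s_0$, and write

$$s_1=\sigma_1/\epsilon,\qquad s_2=\sigma_2/\epsilon,\qquad s_3=s_2+\epsilon h_3,\qquad s_4=s_2+\epsilon h_4 .$$

The weight $A$ grows only in Phases 2 and 3, and $R$ only in Phases 3 and 4, in both cases at rate 1. The four end conditions are therefore

$$\begin{aligned}
&\frac{\rho(\epsilon/\sigma_1)-\rho(\epsilon)}{\epsilon}=\beta v, &&\theta(\epsilon)+\sigma_2-\sigma_1=\sigma_2\,\theta(\epsilon/\sigma_2),\\[4pt]
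&h_3=\frac{\rho\big(\epsilon/(\sigma_2+\epsilon^2h_3)\big)-\rho(\epsilon/\sigma_1)}{\epsilon},\qquad &&h_3=h_4\int_0^1\varphi(s_2+\xi\epsilon h_4)\,d\xi .
\end{aligned}$$

All four equations extend analytically to $\epsilon=0$, where they read

$$\beta\Big(1-\frac1{\sigma_1}\Big)=\beta v,\qquad (1-\theta_0)\sigma_2=\sigma_1-\theta_0,\qquad h_3=\beta\Big(\frac1{\sigma_1}-\frac1{\sigma_2}\Big),\qquad h_3=\theta_0h_4 .$$

This system is triangular and has a nonsingular Jacobian. Its solution satisfies

$$\sigma_1=\frac1{1-v},\qquad \sigma_2=\lambda(v),\qquad h_3=\frac{\theta_0}{1-\theta_0}\cdot\frac{\beta v}{\sigma_2},\qquad h_4-h_3=\frac{\beta v}{\sigma_2}. \tag{A.2}$$

In particular, $1<\sigma_1<\sigma_2$ and $0<h_3<h_4$. By the implicit function theorem, $\sigma_1,\sigma_2,h_3,h_4$ are analytic in $(v,\epsilon)$, and in any parameter, near $[1/4,3/4]\times\{0\}$. For small $\epsilon>0$ they give four times in the correct order. By the monotonicity noted above, these are the actual ends of the phases.

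At time $s_4$, we have $W=0$ and $V=\int_{s_3}^{s_4}(1-\psi)\,ds$. A new round starts there, with $\epsilon_+=1/s_4$ and $v_+=s_4V(s_4)/\beta$. These are again analytic in $(v,\epsilon)$, and (A.2) gives

$$v_+=v+O(\epsilon),\qquad \epsilon_+=\frac{\epsilon}{\lambda(v)+O(\epsilon)} . \tag{A.3}$$

We have $\lambda\ge4/3$ on $[1/4,3/4]$. Hence, on a complex neighborhood of $[1/4,3/4]\times\{0\}$, and locally uniformly in the parameter,

$$|v_+-v|\le C|\epsilon|,\qquad |\epsilon_+|\le\tfrac45|\epsilon|$$

for some constant $C$. Let $v$ lie in a smaller complex neighborhood of $[1/3,2/3]$, and let $\epsilon_0=1/s_0$ be small. The iterates $(v_n,\epsilon_n)$ are then defined for all $n$, and $v_n$ converges uniformly to a limit with

$$|v_\infty-v_n|\le5C|\epsilon_n| .$$

Thus $v_\infty$ is analytic in $v$. It is nonconstant once $5C\epsilon_0<1/6$.

Return to real $v$, and let $t_n=\ln(1/\epsilon_n)$. By (A.3), $t_{n+1}-t_n=\ln\lambda(v_\infty)+O(\epsilon_n)$. The errors are summable, so $t_n-n\ln\lambda(v_\infty)$ converges to some $t^*$.

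In the time $t=\ln s$, the ratio $p=A/s$ starts round $n$ at $\theta_0+O(\epsilon_n)$. It follows $\dot p=-p$ for a time $-\ln(1-v_\infty)+O(\epsilon_n)$. It then follows $\dot p=1-p$ for the rest of the round, except in Phase 4, whose length in $t$ is $O(\epsilon_n^2)$. This proves the claim about $A$. Finally, $R$ is monotone and equals $\rho(\epsilon_n)+\beta\epsilon_nv_n$ at the start of round $n$, so it tends to $\rho(0)$. □

### A.2 Proof of Theorem 4.1

Let $q$ be a critical node with mover $k$. There are distinct players $j,l\neq k$, a node $w$ of $j$ before $q$, and nodes $n_j$ of $j$ and $n_l$ of $l$ after $q$.

**Step I** [Select moves.]

We may assume that the paths from $q$ to $n_j$ and to $n_l$ do not part at a decision node other than $q$. For suppose that they part at such a node $q'$. If $k$ moves at $q'$, replace $q$ by $q'$. If $j$ moves there, replace $n_j$ by $q'$. Otherwise, replace $n_l$ by $q'$, and $l$ by its mover.

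We can therefore *select* two moves $a,b$ at $q$, two moves *in*, *out* at $w$, and one move at each other decision node, in such a way that $q$, $n_j$ and $n_l$ belong to the *core*. The core is the set of nodes that can be reached from the root by selected moves and chance moves. We let *in* be the move towards $q$.

A subgame that follows an unselected move at a core node is a *side game*, and we say that the mover at that core node *opens* it. Both $n_j$ and $n_l$ have an unselected move.

**Step II** [Choose payoffs.]

Let $\delta\in[0,1]$. At the terminal nodes of the core:

- player $j$ gets $1$ after $a$, $-1$ after $b$, and $0$ elsewhere;
- player $k$ gets $-\delta$ after $a$, and $0$ elsewhere;
- all other players get $0$.

In a side game opened by $i$, all payoffs of $i$ are below $-2$. If $i\ne k$ and the side game lies after $a$ or $b$, then all payoffs of $k$ in it have the following sign.

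| | after $a$ | after $b$ |
|---|---|---|
| $i=j$ | $+$ | $-$ |
| $i\ne j$ | $-$ | $+$ |

Subject to these constraints, we make each side game generic. We then change the selected moves inside it to its backward-induction moves. This does not alter the core.

Take $\delta=0$, and suppose that all unselected moves have local probability zero. Then each unselected move has strictly lower value to its mover than each selected move at the same node. In a side game, this is backward induction. At a core node, the mover secures at least $-1$ by staying in the core, and gets less than $-2$ by leaving it.

Values are continuous in local probabilities and payoffs. By compactness, there are $\eta>0$ and a neighborhood $\mathcal V$ of these payoffs such that:

**(S)** For payoffs in $\mathcal V$, no unselected move is optimal at any interior state where all unselected moves have local probability below $\eta$.

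Fix an interior state $z$ with this last property.

**Step III** [Reduce the dynamic to (A.1).]

Each player $i\ne j,k$ has exactly one strategy $g^i$ that makes only selected moves. Player $j$ has two, $g_{\rm in}$ and $g_{\rm out}$. Player $k$ has two, $g_a$ and $g_b$. For $0\le A,R\le s-1$, consider the weights

$$\begin{aligned}
y^j&=z^j+R\,g_{\rm in}+(s-1-R)\,g_{\rm out},\\
y^k&=z^k+A\,g_a+(s-1-A)\,g_b,\\
y^i&=z^i+(s-1)\,g^i\qquad(i\ne j,k).
\end{aligned}\tag{A.4}$$

Here the local probability of each unselected move is at most what it is at $z$. A solution of (2.2) that starts in the family (A.4) stays in it. Indeed, by (S) and (BR) it stays in the family as long as these probabilities are below $\eta$, and within the family they cannot reach $\eta$.

Put $\epsilon=1/s$ and $p=A/s$. The state satisfies

$$x^k=p\,g_a+(1-p)\,g_b+\epsilon(z^k-g_b),\qquad x^i=g^i+\epsilon(z^i-g^i)\quad(i\ne j,k).$$

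The gain of $j$ from playing $g_{\rm in}$ instead of $g_{\rm out}$ is thus a polynomial $F(p,\epsilon)$, affine in $p$.

Let $G(\cdot)=u^k(g_a,\cdot)-u^k(g_b,\cdot)$. It vanishes when $j$ plays $g_{\rm out}$. Writing $x^{-jk}$ for the strategies of the remaining players, we obtain

$$s\,G(x^{-k})=\alpha(\epsilon)-R\,\gamma(\epsilon),\qquad \alpha(\epsilon)=G(z^j,x^{-jk}),\quad \gamma(\epsilon)=-G(g_{\rm in},x^{-jk}),$$

where $\alpha$ and $\gamma$ are polynomials. We claim that, for small $\delta>0$,

$$F(0,0)<0<F(1,0),\qquad\alpha(0)>0,\qquad\gamma(0)>0,\qquad\alpha'(0)\gamma(0)<\alpha(0)\gamma'(0). \tag{A.5}$$

Let $\kappa>0$ be the product of the chance probabilities on the path to $q$. Then $F(p,0)=\kappa(2p-1)$ and $\gamma(0)=\kappa\delta$. By continuity in $\delta$, it remains to show that $\alpha(0)>0$ and $\gamma'(0)>0$ when $\delta=0$. So let $\delta=0$.

Suppose that $j$ plays any pure strategy, and that everyone else makes selected moves. A play through $q$ ends either in the core or in a side game opened by $j$. The payoff of $k$ is thus nonnegative after $a$ and nonpositive after $b$, so $G\ge0$. The inequality is strict if $j$ allows $n_j$ and makes an unselected move there. As $z$ is interior, $\alpha(0)>0$.

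Suppose instead that one player $i\neq j,k$ plays any pure strategy, that $j$ plays $g_{\rm in}$, and that everyone else makes selected moves. The signs are now reversed, so $G\le0$. The inequality is strict if $i=l$, and $l$ allows $n_l$ and makes an unselected move there. Since $G(g_{\rm in},g^{-jk})=0$, we get

$$\gamma'(0)=-\sum_{i\ne j,k}G\big(g_{\rm in},z^i,g^{-ijk}\big)>0 .$$

This proves (A.5).

Fix a small $\delta>0$ for which (A.5) holds and the payoffs lie in $\mathcal V$. These conditions, and the condition on $z$, are open in the payoffs and in $z$. We may therefore perturb the payoffs to generic ones.

Define $\theta(\epsilon)$ by $F(\theta(\epsilon),\epsilon)=0$, and let $\rho=\alpha/\gamma$. Both are analytic near $\epsilon=0$, jointly with the payoffs and $z$. By (A.5), $\theta(0)\in(0,1)$, $\rho(0)>0$ and $\rho'(0)<0$. For large $s$, player $j$ strictly prefers $g_{\rm in}$ exactly when $p>\theta(1/s)$, and player $k$ strictly prefers $g_a$ exactly when $R<\rho(1/s)$. On the family (A.4), the dynamic (2.2) is therefore the system (A.1).

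Whenever Lemma A.1 applies, the trajectory is unique and, up to a shift of time, asymptotic to

$$\hat x^j_t=g_{\rm out},\qquad\hat x^k_t=\pi_{v_\infty}(t)\,g_a+\big(1-\pi_{v_\infty}(t)\big)\,g_b,\qquad\hat x^i_t=g^i\quad(i\ne j,k).$$

Each $\hat x_t$ is a limit point of the trajectory. By the closed graph property, every player has a best reply at $\hat x_t$ that makes only selected moves. Player $k$ is indifferent between $g_a$ and $g_b$, since $q$ is not reached. Player $j$ weakly prefers $g_{\rm out}$, since $\pi_{v_\infty}\le\theta(0)$. Hence every $\hat x_t$ is a Nash equilibrium, and $(\hat x_t)$ solves (2.1).

**Step IV** [Find the open sets.]

Take $s_0>\bar s$ large, and take the point with $W(s_0)=0$ and $v=1/2$. Follow Phase 4 backwards from it for a short time, to a point $(s^*,A^*,R^*)$ with $s^*>\bar s$ and $W,V>0$. Since $A^*\approx\theta(0)s^*$ and $R^*\approx\rho(0)$, we have $0<A^*,R^*<s^*-1$.

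Keep $(s^*,A^*,R^*)$ fixed, and let the payoffs and $z$ vary in small neighborhoods $\mathcal U$ and $\mathcal Z$. By continuity and transversality, the solution still starts in Phase 4, and reaches $W=0$ at a time near $s_0$ with $v\in(1/3,2/3)$. Lemma A.1 applies from that time on. By (A.4), the initial state $y(s^*)/s^*$ is obtained from $z$ by a translation and a dilation. These states therefore fill an open subset $\mathcal O$ of $X$, which proves the first claim of the theorem.

For the last claim, fix the payoffs. This also fixes $\theta(0)$, which does not depend on $z$. The period is $\ln\lambda(v_\infty)$. It is a Borel function of the initial state, because unique trajectories depend continuously on their initial states and $\theta(0)(1-v_\infty)=\liminf p$.

Move a state in $\mathcal O$ slightly in the direction $g_{\rm in}-g_{\rm out}$. This amounts to changing $R^*$ while keeping $z$, $s^*$ and $A^*$. It does not change the time at which Phase 4 ends, and it changes $v$ by a nonzero multiple of the displacement. By Lemma A.1, $v_\infty$ is a nonconstant analytic function of $v$. Each level set of the period thus meets every line in this direction in a countable set, and is null by Fubini's theorem. □
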